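# The price of an unknown noise level: exact minimax constants for two discretizations of mildly ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized cross-validation (GCV) is order-optimal for mildly ill-posed problems when the oracle truncation index is at most half the number $m$ of measurements. We determine how far this can be improved by any method that knows neither the noise level nor the size of the solution. The noise is Gaussian, and the benchmark is the minimax mean square error, discretization error included. Constants are asymptotic in $m$ and allow a parametric remainder.

For singular values $\sigma_j^2=j^{-q}$, measurements along the singular vectors and Hölder smoothness $s$, the best constant uniformly in the noise level is $1+qs/(q+1)$. It drops to one exactly when Pinsker's bandwidth is restricted to at most $\kappa_*m$, for an explicit $\kappa_*<1$. A single estimator attains both values. For general source sets, a finite constant exists if and only if the weights satisfy a doubling condition. We also find the best constant for point evaluations of an integral equation with a Green's kernel, when $s\ge1/2$.

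*Keywords:* statistical inverse problems, unknown noise level, generalized cross-validation, minimax lower bounds, discretization

## 1 Introduction

Under worst-case deterministic noise, a parameter choice rule that ignores the noise level cannot converge. This is the veto of Bakushinskii [1]. Under white noise such rules can converge, see Bauer & Reiß [3] and Jahn [8]. A prominent example is GCV, which goes back to Craven & Wahba [5] and was applied to spectral cut-off by Vogel [15].

Jahn & Kirilin [9] recently proved that GCV is order-optimal with high probability for polynomially ill-posed problems, with no self-similarity assumption on the solution. They search over indices $k\le m/2$ and assume that the oracle index lies in this range. In their experiments on an integral equation, a gap to the optimal error remains once discretization dominates, which they attribute to the restricted search. This raises two questions. How far can the fraction $1/2$ be raised? And could a better rule close the gap?

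We answer both questions in the minimax sense, for Gaussian noise and for all methods at once. For measurements along the singular vectors, ignorance of the noise level is asymptotically free up to a critical fraction of $m$. In one example this fraction is $0.955\ldots$. Beyond it every method loses a factor, and we compute the optimal factor over all noise levels. It grows linearly with the smoothness, while that of GCV with $k\le m/2$ grows at least exponentially. For exponentially decaying coefficients, every method loses a factor at least of order $m$. So a quantitative form of the veto survives under white noise.

For a known noise level, the exact minimax constant is due to Pinsker [12]. It is attained adaptively by the blockwise estimators of Efroimovich & Pinsker [6] and, for inverse problems, of Cavalier & Tsybakov [4]. Li & Werner [10] proved order-optimality for predictive risk minimization. For an unknown noise level, upper bounds were obtained by Baraud, Giraud & Huet [2] and by Golubev [7]. The latter is closest to our setting. It requires many residual degrees of freedom, and its bound contains an extra term for the signal left in the residual. Verzelen [14] showed that in sparse regression, adaptation to both variance and sparsity can be impossible. To our knowledge, neither the exact loss nor the point where it sets in was known for source sets.

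Two of our tools are borrowed. Disguising a random signal as noise is a standard device for lower bounds, see for instance Shen [13]. Our estimator combines the penalized block shrinkage of [4] with a noise estimate by minimal local energy, an idea familiar from speech processing (Martin [11]). The new point is that this noise estimate, which is inconsistent in general, gives the optimal constants.

## 2 Setting and main results

Let $K$ be a compact injective operator on a real Hilbert space $X$, with singular system $(\sigma_j,v_j,u_j)$. We observe
$$g_m^\delta=K_mf+\delta\varepsilon,\qquad \varepsilon\sim N(0,I_m),\quad \delta>0 .$$
In this section $(K_mf)_j=(Kf,u_j)$, as in Corollary 2.2 of [9], and $\sigma_j^2=j^{-q}$ with $q>0$.

For positive nondecreasing weights $a_j$, put $\|f\|_a^2=\sum_ja_j(f,v_j)^2$. Unless stated otherwise, $a_j=\sigma_j^{-2s}$ with $s>0$. Then $\{\|f\|_a\le\rho\}$ is the Hölder source set $\mathcal X_{s,\rho}$ of [9]. We abbreviate
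$$p=q+1,\qquad b=qs,\qquad \Pi=1+\frac bp .$$
The benchmark is
$$M_m(\rho,\delta)=\inf_{\hat f}\ \sup_{\|f\|_a\le\rho}\mathbb E\|\hat f-f\|^2,\tag{1}$$
where the estimator may use $\rho$ and $\delta$.

A *noise-level-free method* is a sequence of measurable maps $\hat f_m:\mathbb R^m\to X$ that depend on neither $\delta$ nor $\rho$. They may depend on $K$ and $(a_j)$. The method *has constant $C$* if there are $D$ and $m_0$ such that
$$\mathbb E\|\hat f_m-f\|^2\le C\,M_m(\rho,\delta)+D\delta^2\tag{2}$$
for all $m\ge m_0$, all $\rho,\delta>0$ and all $\|f\|_a\le\rho$. It has constant $C$ *in probability* if, instead, $\|\hat f_m-f\|^2$ is at most the right-hand side with probability at least $2/3$. The remainder $D\delta^2$ is negligible as $\rho/\delta\to\infty$.

We now define our estimator. Put $Y=g_m^\delta$, $h_j=v_j/\sigma_j$ and $L=\lfloor\sqrt m\rfloor$. Split $\{1,\dots,m\}$ into blocks $I_l=\{(l-1)^2+1,\dots,l^2\}$, $l\le L$, and extend the last block up to $m$. The sizes $n_l=|I_l|$ satisfy $l\le n_l\le4l$. With $\eta_l=l^{-1/4}$, set
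$$\hat V_l=\frac1{n_l}\sum_{j\in I_l}Y_j^2,\qquad \hat d=\min_{\sqrt L\le l\le L}e^{\eta_l}\hat V_l,$$
$$\hat\theta_j=\Big(1-\frac{e^{\eta_l}\hat d}{\hat V_l}\Big)_+Y_j\quad(j\in I_l),\qquad f^*_m=\sum_{j=1}^m\hat\theta_jh_j.\tag{3}$$
Thus $f_m^*$ is an empirical Wiener filter that assumes the largest noise level compatible with the data. It does not use $s$.

**Theorem 2.1.** *Let $q,s>0$. No noise-level-free method has a constant $C<\Pi$, in mean square or in probability. The estimator $f_m^*$ has every constant $C>\Pi$, in both senses.*

If $\hat d$ is replaced by the true $\delta^2$, the proof gives every constant $C>1$. The factor $\Pi$ is therefore due to the unknown noise level alone.

To locate the onset of this loss, let
$$\gamma=\frac{\Pi-1}{\Pi+1},\qquad B=\frac\gamma p,\qquad k(\rho,\delta)=\Big(\frac{\Pi\rho^2}{B\delta^2}\Big)^{1/(p+b)} .$$
We use Pinsker's theorem [12, 4] in the following form. If all coefficients are observed, the minimax risk is $(1+o(1))B\delta^2k^p$ as $\rho/\delta\to\infty$, where $k=k(\rho,\delta)$. It is attained asymptotically by the filter $(1-(j/k)^{b/2})_+$.

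Let $U_*$ be the largest $U\in(0,1]$ such that
$$\frac{U^\Pi-u^\Pi}{U-u}\le\frac{1+\gamma u^\Pi}{1-\gamma u}\qquad\text{for all }0\le u<U,\tag{4}$$
and put $\kappa_*=U_*^{1/p}$.

**Theorem 2.2.** *Let $q,s>0$. Then $e^{-1/p}<\kappa_*<1$. Let $\kappa\in(0,1]$, and require (2) only for pairs with $k(\rho,\delta)\le\kappa m$.*

1. *If $\kappa\le\kappa_*$, then $f_m^*$ has every constant $C>1$.*
2. *If $\kappa>\kappa_*$, there is $C_\kappa>1$ such that no noise-level-free method has a constant $C<C_\kappa$.*

For example, take $q=4$ and $s=5/4$, as in one of the experiments of [9]. Then $\Pi=2$, and (4) reads $U\le 12/(3-u)+2(3-u)-9$. Hence $\kappa_*=(4\sqrt6-9)^{1/5}=0.955\ldots$

Beyond the Hölder scale, even the order can be lost.

**Theorem 2.3.** *Let $(a_j)$ be any positive nondecreasing sequence. Some noise-level-free method has a finite constant in (2) if and only if $\sup_ja_{2j}/a_j<\infty$, and then $f_m^*$ has one. If $a_j=e^{\alpha j}$ with $\alpha>0$, and (2) holds with fixed $D$ and $C=C_m$, then $\liminf C_m/m\ge(e^\alpha-1)/p$.*

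Finally, no choice of search range makes GCV optimal.

**Proposition 2.4.** *Consider spectral cut-off at a minimizer of $\Psi_m(k)=(1-k/m)^{-2}\sum_{j>k}Y_j^2$ over $0\le k\le k_{\max}(m)<m$. Any constant of this method, in either sense, satisfies $C\ge\Pi\,(p+b+1)/(p+1)$. If $k_{\max}=\lfloor m/2\rfloor$, then also $C\ge2^{b}$.*

In the example above these bounds are $11/3$ and $32$, against the optimal value $2$.

## 3 Application to an integral equation

We turn to the equation studied in [9],
$$(Kf)(x)=\int_0^1\min\{x(1-y),\,y(1-x)\}f(y)\,dy,\qquad (K_mf)_l=(Kf)(l/N),\quad N=m+1 .$$
(The kernel is printed there with a maximum, but the singular system used is that of the minimum.) Here $v_i=\sqrt2\sin(i\pi\,\cdot)$ and $\sigma_i=(\pi i)^{-2}$. Thus $q=4$, $b=4s$ and $a_i=(\pi i)^b$. In (2), the parametric remainder is now $D\delta^2/N$.

The vectors $u_{j,m}=\sqrt{2/N}\,(\sin(j\pi l/N))_{l=1}^m$ form an orthonormal basis of $\mathbb R^m$. We put $Y_j=N^{-1/2}(g_m^\delta,u_{j,m})$. By aliasing, as in [9], the mean of $Y_j$ is
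$$\theta_j(f)=\sum_{i\equiv\pm j\ (\mathrm{mod}\ 2N)}\pm\,\sigma_i(f,v_i).$$
Define $f_m^*$ by (3), with these $Y_j$ and with
$$h_j=\frac{\sum\pm\,\sigma_ia_i^{-1}v_i}{\sum\sigma_i^2a_i^{-1}},$$
both sums running over $i\equiv\pm j\pmod{2N}$. This is the solution of $\theta_j(h)=1$ of minimal $\|\cdot\|_a$-norm, so the estimator now uses $s$.

**Theorem 3.1.** *Let $s\ge1/2$. The equation*
$$\int_0^1\Big(\sum_{l\in\mathbb Z}\frac{|x+2l|^{-4}}{t\,|x+2l|^{4s}-1}\Big)^{-1}dx=0\tag{5}$$
*has a unique solution $t=\Pi_{\rm col}$ in $(1,\infty)$, and*
$$1+\tfrac45s<\Pi_{\rm col}<3\big(1+\tfrac45s\big).$$
*No noise-level-free method has a constant $C<\Pi_{\rm col}$, in mean square or in probability. The estimator $f_m^*$ has every constant $C>\Pi_{\rm col}$, in both senses.*

This covers the range $s>3/4$ of Theorem 3.2 in [9]. Comparison with Theorem 2.1 shows that aliasing strictly raises the price.

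For $s>1$, no method with values in $\mathcal N(K_m)^\perp$ has a finite constant, and this includes the one in [9]. Indeed, $v_{2N-1}+(2N-1)^{-2}v_1\in\mathcal N(K_m)$, so the squared distance of $v_1$ from $\mathcal N(K_m)^\perp$ is at least $(2N-1)^{-4}/2$. By (7) below, the benchmark is $O(\rho^2m^{-4s})$ for small $\delta$.

## 4 Proofs

### 4.1 Auxiliary results

Both settings have the form
$$Y_j=\theta_j(f)+\sqrt d\,\xi_j,\qquad\xi\sim N(0,I_m),$$
with $d=\delta^2$ or $d=\delta^2/N$, and the remainder in (2) is $Dd$. Write
$$M=M_m(\rho,\delta),\qquad a_*=a_{m+1},\qquad w_j=\|h_j\|^2,\qquad c_j=\|h_j\|_a^2 .$$
The vectors $h_1,\dots,h_m,v_{m+1}$ are orthogonal in both inner products, and $K_mv_{m+1}=0$. Every $f$ with $\|f\|_a<\infty$ can be written as $f=\sum_j\theta_jh_j+\psi$ with $K_m\psi=0$, and
$$\|f\|_a^2=\sum_jc_j\theta_j^2+\|\psi\|_a^2,\qquad\|\psi\|^2\le\|\psi\|_a^2/a_* .\tag{6}$$
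In the setting of Section 3, the last inequality follows from Proposition 4.5(a) below. The estimators $0$ and $\sum_jY_jh_j$ show that
$$M\le\rho^2/a_1,\qquad M\le\rho^2/a_*+d\sum_jw_j.\tag{7}$$

The first proposition exploits that a flat signal looks like noise.

**Proposition 4.1.** *Let $y_1,\dots,y_m$ be orthogonal in both inner products, with $\theta_i(y_j)=1_{\{i=j\}}$. Put $W=\sum\|y_j\|^2$ and $S=\sum\|y_j\|_a^2$.*

*(a) If (2) holds for this $m$, then $\sqrt W\le\sqrt D+\sqrt{CS/a_*}$.*

*(b) Suppose that $W\to\infty$, $\max\|y_j\|^2=o(W)$ and $\max\|y_j\|_a^2=o(S)$ as $m\to\infty$. Then every constant in probability satisfies $C\ge\limsup a_*W/S$.*

*Proof.* Let $f=\sum\theta_jy_j$ with $\theta\sim N(0,I_m)$. Then $Y\sim N(0,(1+d)I_m)$. This is also the law of $Y$ for the solution $0$ and noise variance $1+d$.

(a) Applying (2) to the solution $0$, with $\rho\to0$, gives $\mathbb E\|\hat f_m\|^2\le D(1+d)$. Applying (2) conditionally on $f$, with $\rho=\|f\|_a$, and using (7) gives
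$$\mathbb E\|\hat f_m-f\|^2\le CS/a_*+d\Big(C\sum w_j+D\Big).$$
Since $\mathbb E\|f\|^2=W$, the claim follows from the triangle inequality in $L^2$ and $d\to0$.

(b) Take $d\le1$ with $d\sum w_j\le1$, and use $\rho=1$ for the solution $0$. Each of the events
$$\|\hat f_m\|^2\le C/a_1+2D,\qquad\|\hat f_m-f\|^2\le C\|f\|_a^2/a_*+C+D$$
has probability at least $2/3$. By Chebyshev's inequality, $\|f\|^2/W$ and $\|f\|_a^2/S$ tend to $1$ in probability. The triangle inequality, on the intersection of these events, yields $\sqrt{(1-o(1))W}\le O(1)+\sqrt{(1+o(1))CS/a_*}$. ∎

From now on, an overline or underline denotes the maximum or minimum over a block. The next bound is a blockwise version of Pinsker's argument.

**Proposition 4.2.** *For every $\omega>1$ and all sufficiently large $l_0$, depending only on $\omega$, the following holds. If $\zeta_l,r\ge0$ and $\sum_{l\ge l_0}n_l\bar c_l\zeta_l+a_*r\le\rho^2$, then*
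$$M\ge r+\frac1\omega\sum_{l\ge l_0}n_l\underline w_l\frac{\zeta_ld}{\zeta_l+d}.$$

*Proof.* We first construct, for large $n$, a prior on the ball $\{\theta\in\mathbb R^n:\|\theta\|^2\le n\zeta\}$ with Bayes risk at least $\omega^{-1}n\zeta d/(\zeta+d)$. Fix a small $\epsilon>0$. We may assume $0<\zeta\le d/\epsilon$, since lowering $\zeta$ to $d/\epsilon$ costs at most a factor $1+\epsilon$.

Condition $N(0,(1-\epsilon)\zeta I_n)$ on the ball. The Bayes estimator for this prior takes values in the ball. Under the unconditioned prior, its risk is at least $(1-\epsilon)n\zeta d/(\zeta+d)$. The complement of the ball contributes at most
$$4\,\mathbb E\big[\|\theta\|^21_{\{\|\theta\|^2>n\zeta\}}\big]\le4\sqrt3\,n\zeta\;\mathbb P\big(\chi_n^2>n/(1-\epsilon)\big)^{1/2}.$$
This is $o(1)\,n\zeta d/(\zeta+d)$ as $n\to\infty$, uniformly in $\zeta\le d/\epsilon$. So the conditioned prior has the required Bayes risk.

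Use these priors independently on the blocks $l\ge l_0$, put $\theta_j=0$ on the other blocks, and add $\pm\sqrt r\,v_{m+1}$ with an independent random sign. The resulting $f$ satisfies $\|f\|_a\le\rho$. By orthogonality and independence, the Bayes risks add up. ∎

To describe the loss of (3), put
$$\tau_l=\frac1{n_l}\sum_{j\in I_l}\theta_j^2,\qquad\Delta=\min_{l\ge\sqrt L}\tau_l,\qquad d_0=d+\Delta,\qquad\tau_l^0=(\tau_l-\Delta)_+,\qquad\lambda_l=\frac{\tau_l^0}{\tau_l^0+d_0}.$$
Thus $\Delta$ is the part of the signal that the estimator mistakes for noise. Further, let
$$\mathcal E_l=\Delta(1-\lambda_l)+d\lambda_l,\qquad H_l=\frac{\tau^0_ld}{\tau^0_l+d},$$
so that $\mathcal E_l\le\Delta+H_l$.

**Proposition 4.3.** *For every $\omega>1$ and all sufficiently large $l_0$, there are $m_0$ and $D$ with the following property. For all $m\ge m_0$, $\theta$ and $d$, there are random variables $Z_l\ge0$ with $\mathbb E\sum_ll^{2q}Z_l\le D$ and*
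$$\sum_{j\in I_l}(\hat\theta_j-\theta_j)^2\le\omega\,n_l\,\mathcal E_l\,1_{\{l\ge l_0\}}+d_0Z_l .$$

*Proof.* Vectors are restricted to the block under consideration. Let $\Omega_l$ be the event that
$$\big|\|\xi\|^2/n_l-1\big|\le\eta_l/4\quad\text{and}\quad|(\xi,\theta)|\le\eta_l\sqrt{n_l}\,\|\theta\|/4 .$$
Since $n_l\eta_l^2\ge\sqrt l$, Gaussian and $\chi^2$ tail bounds give $\mathbb P(\Omega_l^c)\le4e^{-c\sqrt l}$ with an absolute $c>0$. On $\Omega_l$, for all real $\alpha,\beta$,
$$e^{-\eta_l}n_l(\alpha^2\tau_l+\beta^2d)\le\|\alpha\theta+\beta\sqrt d\,\xi\|^2\le e^{\eta_l}n_l(\alpha^2\tau_l+\beta^2d).\tag{8}$$

Let $\Omega_*=\bigcap_{l\ge\sqrt L}\Omega_l$ and $\eta_*=L^{-1/8}$. Then $\mathbb P(\Omega_*^c)\le4Le^{-cL^{1/4}}$. On $\Omega_*$, (8) with $\alpha=\beta=1$ gives $d_0\le\hat d\le e^{2\eta_*}d_0$. Put
$$\hat\mu_l=\min(1,e^{\eta_l}\hat d/\hat V_l),\qquad\mu_l=1-\lambda_l=\min\big(1,d_0/(\tau_l+d)\big).$$
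On $\Omega_*\cap\Omega_l$ we have $\mu_l\le\hat\mu_l\le e^{2\eta_l+2\eta_*}\mu_l$. As $\hat\theta-\theta=(1-\hat\mu_l)\sqrt d\,\xi-\hat\mu_l\theta$, (8) yields
$$\|\hat\theta-\theta\|^2\le e^{5\eta_l+4\eta_*}n_l\,(\lambda_l^2d+\mu_l^2\tau_l).$$
If $\tau_l\ge\Delta$, then $\mu_l(\tau_l+d)=d_0$, and the bracket equals $\mathcal E_l$. Otherwise it equals $\tau_l<\Delta=\mathcal E_l$. The exponential factor is at most $\omega$ for $l\ge l_0$ and $m\ge m_0$.

In all cases, $\hat\theta-\theta=\sqrt d\,\xi-\hat\mu_lY$ gives
$$\|\hat\theta-\theta\|^2\le T_l:=2d\|\xi\|^2+2e\,n_l\hat d .$$
We have $\hat d\le e\hat V_{l'}$ for a block $l'\ge\sqrt L$ with $\tau_{l'}=\Delta$, and $\mathbb E\hat V_{l'}^2\le3d_0^2$. Hence $(\mathbb ET_l^2)^{1/2}\le c'\,l\,d_0$ with an absolute $c'$.

Take $Z_l=T_l/d_0$ for $l<l_0$, and $Z_l=T_l1_{(\Omega_*\cap\Omega_l)^c}/d_0$ otherwise. The Cauchy–Schwarz inequality and the two probability bounds show that $\mathbb E\sum_{l\le L}l^{2q}Z_l$ is bounded independently of $m$. ∎

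The signal mistaken for noise is now charged to the discretization error in the benchmark. Put $S'=\sum_{\sqrt m<j\le m}c_j$.

**Proposition 4.4.** *Let $t\ge1$ and $\omega>1$. Suppose that for all large $m$ there are weights $G_j>0$ such that:*

1. *$\|\sum_j\alpha_jh_j+\psi\|^2\le\sum_jG_j\alpha_j^2+t\|\psi\|_a^2/a_*$ for all $\alpha\in\mathbb R^m$ and $\psi\in\mathcal N(K_m)$;*
2. *$G_j\le tw_j$, and $w_j=O(j^q)$ uniformly in $m$;*
3. *$\sum_jG_j\le\omega tS'/a_*$, and $\sum_jG_j\to\infty$;*
4. *each of $G_j,w_j,c_j$ varies by at most a factor $\omega$ on $I_l$, for all $l$ beyond an index independent of $m$.*

*Then $f_m^*$ has every constant $C>\omega^4t$, in mean square and in probability.*

*Proof.* Take $l_0$ large, and $m$ so large that $l_0\le\sqrt L$. All sums over $l$ run over $l\ge l_0$. By Proposition 4.3 there is $Z\ge0$, with uniformly bounded mean, such that
$$\begin{aligned}\|f_m^*-f\|^2&\le\omega\sum_ln_l\bar G_l(\Delta+H_l)+t\|\psi\|_a^2/a_*+d_0Z\\&\le\omega^4t\,r+\omega^2t\sum_ln_l\underline w_lH_l+d_0Z,\end{aligned}$$
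where $r=(\Delta S'/\omega+\|\psi\|_a^2)/a_*$.

We have $\tau_l\ge\tau^0_l$ on all blocks, and $\tau_l=\tau_l^0+\Delta$ for $l\ge\sqrt L$. The latter blocks contain all $j>\sqrt m$. So (6) gives
$$\rho^2\ge\frac1\omega\sum_ln_l\bar c_l\tau_l^0+\frac{\Delta S'}\omega+\|\psi\|_a^2.\tag{9}$$
Proposition 4.2 with $\zeta_l=\tau_l^0/\omega$ now yields $M\ge r+\omega^{-2}\sum_ln_l\underline w_lH_l$. Therefore
$$\|f_m^*-f\|^2\le\omega^4tM+(d+\Delta)Z.$$
Moreover, $\Delta\le\omega Ma_*/S'=o(1)M$ by condition 3. Taking expectations, or applying Markov's inequality to $Z$, finishes the proof. ∎

### 4.2 Proofs of Theorems 2.1 and 2.3 and Proposition 2.4

Here $w_j=j^q$ and $c_j=j^qa_j$. Put $\Pi_m=a_*\sum_{j\le m}w_j/\sum_{j\le m}c_j$.

*Proof of Theorem 2.1.* For $a_j=j^b$ we have $\Pi_m\to(p+b)/p=\Pi$. Proposition 4.1 with $y_j=h_j$ gives the lower bounds. Proposition 4.4 applies with $G_j=w_j$, $t=\Pi$ and every $\omega>1$, which gives the upper bounds. ∎

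*Proof of Theorem 2.3.* If $(a_j)$ is doubling, Proposition 4.4 applies with $G_j=w_j$, $t=1$ and a sufficiently large $\omega$.

Conversely, if some method has a finite constant, Proposition 4.1(a) gives $\Pi_m\le C'$ for some $C'\ge1$ and all large $m$. Put $\epsilon=1/(4pC')$. For large $m$, the indices $j>(1-\epsilon)m$ carry at most a fraction $2p\epsilon$ of $\sum_{j\le m}w_j$. Hence
$$\frac{a_{m+1}}{C'}\le\frac{\sum c_j}{\sum w_j}\le a_{\lfloor(1-\epsilon)m\rfloor}+\frac{a_{m+1}}{2C'}.$$
So $a_{m+1}\le2C'a_{\lfloor(1-\epsilon)m\rfloor}$, and a fixed number of iterations gives the doubling condition.

For $a_j=e^{\alpha j}$ we have $\sum c_j\le m^qa_*/(e^\alpha-1)$ and $\sum w_j\ge m^p/p$. Thus $\Pi_m\ge(e^\alpha-1)m/p$, and Proposition 4.1(a) gives the last claim. ∎

*Proof of Proposition 2.4.* Take $f=\sum\theta_jh_j$ with $\theta_j^2=2(m-j)+1$ for $j<m$ and $\theta_m^2=2$. Without noise, $\Psi_m(k)=m^2(1+(m-k)^{-2})$, which is strictly increasing. As $\delta\to0$, GCV therefore selects $k=0$ with probability tending to one. By (7),
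$$C\ge\frac{a_*\|f\|^2}{\|f\|_a^2}\longrightarrow\frac{\int_0^1x^q(1-x)\,dx}{\int_0^1x^{q+b}(1-x)\,dx}=\Pi\,\frac{p+b+1}{p+1}\qquad(m\to\infty).$$
For the second claim take $f=v_{\lfloor m/2\rfloor+1}$. The error is at least $1$, while $\|f\|_a^2/a_*\to2^{-b}$. ∎

### 4.3 Proof of Theorem 2.2

By convexity, the left side of (4) increases with $U$ and is at most $\Pi U^{\Pi-1}$. So the admissible $U$ form an interval $(0,U_*]$, which contains $\Pi^{-1/(\Pi-1)}>1/e$. For $U=1$, both sides of (4) equal $1$ at $u=0$, with derivatives $1$ and $\gamma<1$. Hence $U_*<1$.

Define $z$ by $U^\Pi=z+(1+\gamma z)u^\Pi$. Then the inequality in (4) is equivalent to $z+(1-\gamma z)u\le U$. Consequently, for $z,u\ge0$ and $0\le U\le U_*$,
$$z+(1+\gamma z)u^\Pi\le U^\Pi\quad\Longrightarrow\quad z+(1-\gamma z)u\le U.\tag{10}$$
We shall also use
$$\int_0^1x^q(1-x^{b/2})\,dx=B,\qquad\int_0^1x^{q+b}(x^{-b/2}-1)\,dx=\frac B\Pi,\qquad\int_0^1x^q(1-x^{b/2})^2dx=B-\frac B\Pi.\tag{11}$$

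*Proof of part 1.* Fix $\omega>1$ with $\omega^2U_*^\Pi\le1$, and take $l_0$ and $m$ large. For $j\in I_l$, let $\lambda_{(j)}=\lambda_l$ and $\tau^0_{(j)}=\tau^0_l$ if $l\ge l_0$, and let both be zero otherwise. Proposition 4.3 gives
$$\|f_m^*-f\|^2\le\omega^2\sum_{j\le m}j^q\big(\Delta+(d-\Delta)\lambda_{(j)}\big)+\|\psi\|^2+d_0Z,\tag{12}$$
where $Z$ has uniformly bounded mean. Define $z,u,U\ge0$ by
$$\Delta=\gamma zd,\qquad\sum_jj^{q+b}\tau^0_{(j)}=\frac{d_0B}{\Pi}m^{p+b}u^\Pi,\qquad\rho^2-\|\psi\|_a^2=\frac{dB}\Pi m^{p+b}U^\Pi .$$
Then $U\le\kappa^p\le U_*$. Since $S'\ge m^{p+b}/(\omega(p+b))$ for large $m$, (9) implies
$$z+(1+\gamma z)u^\Pi\le\omega^2U^\Pi.$$
In particular $z\le1$ and $\Delta\le d$. Applying (10) to $(z/\omega^2,u/\omega^2)$ gives $z+(1-\gamma z)u\le\omega^2U$.

For every real $\beta$ we have $d_0\lambda_{(j)}\le\beta^2\tau^0_{(j)}+(1-\beta)^2d_0$. If $u>0$, take $\beta=\min(1,(j/k_0)^{b/2})$ with $k_0=u^{1/p}m$. With (11), this gives
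$$\sum_jj^q\lambda_{(j)}\le\frac B\Pi k_0^p+\sum_{j<k_0}j^q\big(1-(j/k_0)^{b/2}\big)^2\le\omega Bm^pu+O(1).$$
The resulting bound is trivial for $u=0$. The sum in (12) is thus at most
$$\omega\,dBm^p\big(z+(1-\gamma z)u\big)+O(d)\le\omega^3dBm^pU+O(d).$$

The map $\rho^2\mapsto dBk(\rho,\delta)^p$ has derivative $k^{-b}\ge m^{-b}$ as long as $k\le m$. Also $\|\psi\|^2\le m^{-b}\|\psi\|_a^2$. Hence
$$dBm^pU+\|\psi\|^2\le dBk(\rho,\delta)^p\le\omega M+O(d).$$
The last step is Pinsker's theorem, since discarding observations cannot lower the minimax risk. Altogether $\mathbb E\|f_m^*-f\|^2\le\omega^6M+O(d)$, uniformly. ∎

*Proof of part 2.* Choose $U\in(U_*,\kappa^p)$ and $u\in(0,U)$ that violate (4). The corresponding $z>0$ satisfies
$$U^\Pi=z+(1+\gamma z)u^\Pi,\qquad z+(1-\gamma z)u>U.\tag{13}$$
Put $d_0=1+\gamma z$, $d_1=1$, $k_0=u^{1/p}m$ and $V_j=d_0\max(1,(k_0/j)^{b/2})$.

For $i\in\{0,1\}$, let model $i$ have noise variance $d_i$ and solution $f=\sum_{j\le m}\theta_jh_j$, with independent $\theta_j\sim N(0,V_j-d_i)$. In both models the $Y_j$ are independent $N(0,V_j)$. By (11) and (13),
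$$\mathbb E_i\|f\|_a^2\sim\frac{d_iB}\Pi m^{p+b}U_i^\Pi,\qquad U_0=u,\quad U_1=U.$$

Suppose a method has constant $C$. Define $\rho_i$ by $k(\rho_i,\sqrt{d_i})^p=(1+\epsilon)U_im^p$, with $\epsilon>0$ so small that both pairs lie in the permitted range. Project the estimator onto the ball of radius $\max(\rho_0,\rho_1)$ in $X$. This ball contains both source sets, so (2) is preserved for these pairs.

The variable $\|f\|_a^2$ is a sum of $m$ independent $\chi_1^2$ variables with weights $O(m^{q+b})$. Bernstein's inequality shows that $\mathbb P_i(\|f\|_a>\rho_i)$ is exponentially small in $m$. The second moment of the loss grows only polynomially, so this event contributes $o(1)$ to the risk. Pinsker's filter uses only indices $j\le m$ here, and therefore
$$\mathbb E_i\|\hat f_m-f\|^2\le\big(C(1+\epsilon)+o(1)\big)\,d_iBU_im^p.\tag{14}$$

Now mix the models with weights $1-\beta$ and $\beta$, and put $\bar d=d_0-\beta\gamma z$. As $Y$ is independent of $i$, the posterior mean of $\theta_j$ is $(1-\bar d/V_j)Y_j$. By (11), the Bayes risk is
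$$\sum_{j\le m}j^q\,\bar d\Big(1-\frac{\bar d}{V_j}\Big)\sim Bm^p\Big[\frac{\bar d}\gamma-\frac{\bar d^2}{d_0}\Big(\frac1\gamma-u\Big)\Big].$$
Comparing with (14) and letting $\epsilon\to0$, we obtain
$$C\ge\frac{\bar d/\gamma-\bar d^2(1/\gamma-u)/d_0}{(1-\beta)d_0u+\beta U}.$$
At $\beta=0$, numerator and denominator both equal $d_0u>0$. Their derivatives in $\beta$ differ by $z+(1-\gamma z)u-U$, which is positive by (13). So the quotient exceeds $1$ for small $\beta>0$. ∎

### 4.4 Proof of Theorem 3.1

We work in one alias class at a time. For $x=j/N$, the rescaled frequencies $\nu=i/N$ run through $|x+2l|$, $l\in\mathbb Z$. For sequences $y=(y_\nu)$, put
$$\|y\|_b^2=\sum_\nu\nu^by_\nu^2,\qquad\vartheta(y)=\sum_\nu(x/\nu)^2y_\nu,\qquad\Sigma(x)=\sum_\nu(x/\nu)^{4+b}.$$
After absorbing the signs into the $v_i$, we have $\theta_j=\sigma_j\vartheta$ and $\|\cdot\|_a^2=a_*\|\cdot\|_b^2$ on this class. Moreover $h_j=\sigma_j^{-1}h^x$, where $h^x_\nu=(x/\nu)^{2+b}/\Sigma(x)$.

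Let $w(x)=\|h^x\|^2$ and $c(x)=\|h^x\|_b^2=x^b/\Sigma(x)$. For $t>1$, define
$$F(x,t)=\min_{\vartheta(y)=1}\big(t\|y\|_b^2-\|y\|^2\big),\qquad G(x,t)=\max_{\vartheta(\psi)=0}\big(\|h^x+\psi\|^2-t\|\psi\|_b^2\big).$$
Since $h^x$ is $b$-orthogonal to the kernel of $\vartheta$, we have $G=tc-F$. The following facts are proved in the appendix.

**Proposition 4.5.** *Let $b\ge2$, $t>1$ and $0<x<1$.*

*(a) If $\vartheta(\psi)=0$, then $\|\psi\|\le\|\psi\|_b$ and $|(h^x,\psi)|\le\frac b5\|h^x\|\,\|\psi\|_b$.*

*(b) The integrand in (5) equals $x^4F(x,t)$, and $F(x,t)<tx^b-1$ unless $tx^b=1$. For fixed $t$, the minimizer $y^x$ satisfies $\inf_x\|y^x\|>0$ and $\sup_x\|y^x\|_b<\infty$.*

*(c) The functions $F$, $w$ and $\Sigma$ extend continuously to $x\in[0,1]$, $t>1$. Moreover $1\le\Sigma\le2.03$ and $\Sigma^{-2}\le w\le1$.*

The remaining frequencies are the multiples of $N$. They lie in $\mathcal N(K_m)$ and have $a_i\ge a_*$. So (a) proves the inequality in (6). Maximizing over $\|\psi\|_b$ with the two bounds of (a) also gives
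$$w\le G\le w\Big(1+\frac{\min\{1,(b/5)^2\}}{t-1}\Big).\tag{15}$$

*The root.* The function $\Phi(t)=\int_0^1x^4F(x,t)\,dx$ is continuous. It is strictly increasing, because $F(x,t')\ge F(x,t)+(t'-t)c(x)$ for $t'>t$. By (b), $\Phi(1+b/5)<0$. By (c) and (15),
$$\Phi(t)\ge\frac t{2.03\,(5+b)}-\frac t{5(t-1)},$$
which is positive at $t=3(1+b/5)$. This proves existence, uniqueness and the bounds for $\Pi_{\rm col}$. From now on $t=\Pi_{\rm col}$.

*Lower bounds.* Apply Proposition 4.1 with $y_j=\sigma_j^{-1}y^{j/N}$. By (b), $W\asymp m^5$, and $\|y_j\|^2$ and $\|y_j\|_a^2/a_*$ are $O(m^4)$. Moreover, since $\Phi(t)=0$,
$$tS/a_*-W=\sum_{j\le m}(\pi j)^4F(j/N,t)=o(m^5).$$
Hence $a_*W/S\to t$, and both parts of Proposition 4.1 give $C\ge t$.

*Upper bounds.* Apply Proposition 4.4 with $G_j=\sigma_j^{-2}G(j/N,t)$ and any $\omega>1$. We check its four conditions.

1. This follows class by class from the definition of $G$, homogeneity and (a).
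2. This follows from (15) and $w\le1$, because $t-1>b/5$.
3. The equation $\Phi(t)=0$ means $\int_0^1x^4G\,dx=t\int_0^1x^4c\,dx$. Riemann sums give $\sum G_j\sim tS'/a_*\asymp m^5$.
4. Each of $G_j,w_j,c_j$ is a power of $j$ times a positive continuous function of $j/N\in[0,1]$. On $I_l$, the variable $j/N$ varies by at most $4/l$, and $\max I_l/\min I_l\to1$ as $l\to\infty$.

This completes the proof. ∎

## 5 Concluding remarks

For Gaussian noise and measurements along the singular vectors, the fraction $1/2$ in [9] can be raised to $\kappa_*$, measured in Pinsker's bandwidth, with no asymptotic loss in the minimax constant. It cannot be raised further without a loss. When discretization dominates, a better method can reduce the gap left by GCV, but no noise-level-free method can close it. The optimal worst-case factor is $\Pi$, or $\Pi_{\rm col}$ for the integral equation with $s\ge1/2$.

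**Future work.** For a finite range $k\le\kappa m$ with $\kappa>\kappa_*$, we have only shown that the best constant lies in $(1,\Pi]$. The analogue of $\kappa_*$ for point evaluations is open, as is the case of non-Gaussian noise. Finally, the numbers $\eta_l$ were chosen for the proofs and decay slowly, so we make no claim about the performance of $f_m^*$ for moderate $m$.

## Appendix: Proof of Proposition 4.5

Besides $\nu=x$ and $\nu=2-x$, all frequencies satisfy $\nu\ge2$, and
$$\sum_{\nu\ge2}(x/\nu)^4\le2\sum_{l\ge1}(2l+1)^{-4}<0.03.\tag{16}$$
This gives the bounds on $\Sigma$. The bounds on $w=\Sigma^{-2}\sum_\nu(x/\nu)^{4+2b}$ follow. Both functions are continuous on $[0,1]$ by dominated convergence.

Put
$$Q(x,t)=\sum_{\nu\ne x}\frac{(x/\nu)^4}{t\nu^b-1}.$$
Bernoulli's inequality gives $(1-x^b)/(\nu^b-1)\le(1-x)/(\nu-1)$ for $\nu>1$. Hence, by (16),
$$(1-x^b)\,Q(x,1)\le\Big(\frac x{2-x}\Big)^4+0.03\,(1-x)\le x+0.03\,(1-x)\le1.\tag{17}$$

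*Part (a).* If $\vartheta(\psi)=0$, the Cauchy–Schwarz inequality gives $\psi_x^2\le Q(x,1)\sum_{\nu\ne x}(\nu^b-1)\psi_\nu^2$. Together with (17), this is $\|\psi\|^2\le\|\psi\|_b^2$.

Subtracting $\vartheta(\psi)/\Sigma=0$, we can write
$$(h^x,\psi)=\frac1\Sigma\sum_{\nu\ne x}(x/\nu)^2\big((x/\nu)^b-1\big)\psi_\nu .$$
As $\|h^x\|\ge1/\Sigma$, it follows that
$$(h^x,\psi)^2\le\|h^x\|^2\|\psi\|_b^2\sum_{\nu\ne x}\nu^{-b}(x/\nu)^4\big(1-(x/\nu)^b\big)^2 .$$
For $0<y\le1$ we have $y^2(1-y^b)\le by^2\log(1/y)\le b/(2e)$. So the term $\nu=2-x$ is at most $b^2/(4e^2)$. The other terms add up to at most $0.03\cdot2^{-b}$. For $b\ge2$ the total is less than $b^2/25$.

*Part (b) and continuity of $F$.* Put $\phi=tx^b-1$. The function $Q$ is continuous on $[0,1]\times(1,\infty)$, and $1+\phi Q>0$ there. This is clear if $\phi\ge0$ or $x=0$, and otherwise it follows from (17). Define
$$F_0=\frac\phi{1+\phi Q},\qquad y_x=\frac1{1+\phi Q},\qquad y_\nu=\frac{F_0\,(x/\nu)^2}{t\nu^b-1}\quad(\nu\ne x).$$
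Then $\vartheta(y)=1$, and $(t\nu^b-1)y_\nu=F_0(x/\nu)^2$ for every $\nu$.

Let $J(y)=t\|y\|_b^2-\|y\|^2$. For $\vartheta(\psi)=0$ we obtain $J(y+\psi)=F_0+J(\psi)$, and $J(\psi)\ge0$ by (a). So $y^x=y$ is the minimizer, and $F=F_0$ is continuous.

For $\phi\ne0$ we have $F=(1/\phi+Q)^{-1}$. This identifies the integrand in (5), which extends continuously by zero where $\phi=0$. Also $\phi-F=\phi^2Q/(1+\phi Q)>0$ for $\phi\neq0$. Finally, the explicit formulas show that $\|y^x\|_b$ is bounded, and $1=\vartheta(y^x)^2\le2.03\,\|y^x\|^2$ by (16). ∎

## References

[1] A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.* 24 (1984).

[2] Y. Baraud, C. Giraud and S. Huet, Gaussian model selection with an unknown variance, *Ann. Statist.* 37 (2009).

[3] F. Bauer and M. Reiß, Regularization independent of the noise level: an analysis of quasi-optimality, *Inverse Problems* 24 (2008).

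[4] L. Cavalier and A. B. Tsybakov, Sharp adaptation for inverse problems with random noise, *Probab. Theory Related Fields* 123 (2002).

[5] P. Craven and G. Wahba, Smoothing noisy data with spline functions, *Numer. Math.* 31 (1979).

[6] S. Yu. Efroimovich and M. S. Pinsker, A learning algorithm for nonparametric filtering, *Automat. Remote Control* 45 (1984).

[7] Yu. Golubev, Adaptive spectral regularizations of high dimensional linear models, arXiv:1112.5890.

[8] T. Jahn, Noise level free regularisation of general linear inverse problems under unconstrained white noise, arXiv:2207.05997.

[9] T. Jahn and M. Kirilin, Convergence of generalized cross-validation with applications to ill-posed integral equations, arXiv:2506.14558.

[10] H. Li and F. Werner, Empirical risk minimization as parameter choice rule for general linear regularization methods, arXiv:1703.07809.

[11] R. Martin, Noise power spectral density estimation based on optimal smoothing and minimum statistics, *IEEE Trans. Speech Audio Process.* 9 (2001).

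[12] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* 16 (1980).

[13] Z. Shen, A statistical theory for blind denoising: minimax estimation of the noise level from a single sample, arXiv:2609.33008.

[14] N. Verzelen, Minimax risks for sparse regressions: ultra-high-dimensional phenomenons, arXiv:1008.0526.

[15] C. R. Vogel, Optimal choice of a truncation level for the truncated SVD solution of linear first kind integral equations when data are noisy, *SIAM J. Numer. Anal.* 23 (1986).
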